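# Exact Minimax Rates and Optimal Budget Allocation for Nested Simulation of Value-at-Risk with LSE on Sieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested simulation of value-at-risk (VaR) spends a budget $\Gamma=nm$ on $n$ outer scenarios with $m$ inner samples each. Liu, Ding, Wang and Zou bounded the error of plugging a least squares estimator (LSE) on a sieve into the quantile, and left open whether their rate can be improved. We give a corrected estimator that works with any sieve and needs no Donsker or embedding condition. We then determine the minimax error over all estimators and all pairs $(n,m)$, up to constants. The result covers every dimension $d$, every Hölder order $s>0$ of the conditional expectation, and every Hölder order $\beta\ge1$ of its distribution function, when the density at the VaR is bounded below. There are three regimes, separated at $s/d=\beta$ and $s/d=1/(2\beta-1)$. In the high-dimensional regime the error is of order $(\Gamma\log\Gamma)^{-\beta(s+d)/(2(s+d+\beta d))}$, and the optimal allocation is unique up to constants.

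## 1 Introduction

Let $X$ be a scenario, $Y$ a simulated loss, and $f(x)=E[Y\mid X=x]$. For $\tau\in(0,1)$ the VaR is

$$\theta=\inf\{z:F(z)\ge\tau\},\qquad F(z)=P(f(X)\le z).$$

Liu, Ding, Wang and Zou [1] estimate $f$ by an LSE on a sieve and report a sample quantile of the fitted values. Their Theorem 3 bounds the error by

$$\delta_{n,m}^{\alpha\beta/\gamma}+n^{-1/(2\gamma)}.\tag{1}$$

Here $\delta_{n,m}$ is a total mean-square error radius of the fit, and $\alpha\le1$ is the exponent of an assumed embedding into $L_\infty$. The numbers $\beta\le1$ and $1/\gamma\le1$ are Hölder exponents of $F$ and $F^{-1}$.

Take their most favorable case, $\beta=\gamma=1$, with $f$ of Hölder order $s$. They require $s>d/2$, use $m=O(1)$, and obtain $\Gamma^{-\alpha s/(2s+d)}$ up to logarithms, with $\alpha<1$. We show that the best possible rate in this case is

$$\Gamma^{-\frac{s}{2s+d}}\quad\text{if }s\ge d,\qquad\qquad(\Gamma\log\Gamma)^{-\frac{s+d}{2s+4d}}\quad\text{if }0<s<d.$$

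For $s<d$ this is polynomially faster than the rate at which $f$ itself can be estimated, so no value of $\alpha$ in (1) reaches it.

The gain comes from using the fit only as a control variate. Its error $D$ then enters as $\sqrt{D/n}$ instead of $D$. The bias due to the inner noise is removed separately within each scenario, which also exploits smoothness $\beta>1$ of $F$. Theorem 1 gives this bound for an arbitrary sieve. Theorem 2, the main result, gives matching upper and lower bounds for all $s$, $d$ and $\beta\ge1$. Theorem 3 determines when equal inner sample sizes are as good as any sizes fixed in advance.

### 1.1 Related Literature

Standard nested simulation has error $\Gamma^{-1/3}$ under smooth density conditions [2]. Regression methods appear in [3, 4], and [1] extends the kernel ridge regression analysis of [4] to sieves. Without covariates, [5] obtains the exponent $1/3$ for equal allocation when $F''$ is bounded. Lee and Kennedy [6] find the resolution $(m\log n)^{-1/2}$ for smooth binomial mixing densities, also without covariates. With one observation per covariate, Levy and van der Laan [7] estimate a smoothed version of $F$, and Chen and Gao [8] obtain the rate $n^{-s/(2s+1)}$ for contour integrals of a sufficiently smooth $f$ at a regular level. To our knowledge, no earlier work gives the minimax rate when covariates and replications are both available.

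Multilevel methods use unequal inner sample sizes [9]. If these sizes may also react to the simulation output, the rate $\Gamma^{-1/2}$ is attainable up to logarithms [10, 11]. Such sequential schemes lie outside the sampling model of [1, 4] and of this paper, and we do not improve on them.

Several of our tools are borrowed. They include control variates for quantiles [12], band-limited deconvolution kernels [13], unbiased estimation of polynomial approximations and moment-matching priors [14], and Bakhvalov's random-sign argument [15]. We also use inversion by rearrangement [16], margin comparison inequalities [17], and the observation that random points lose no logarithm in approximation [18].

### 1.2 Notation and Organization

For a random variable, $\|Z\|_q=(E|Z|^q)^{1/q}$. For $k=\lceil s\rceil-1$, the norm $\|g\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. Constants $c,C>0$ may change from line to line. They depend only on the model parameters and on the order of the moment considered. We fix an even smooth function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and has compact support in $(-1,1)$.

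Section 2 states the problem and Section 3 defines the estimator. Section 4 contains the theorems, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Problem Formulation

We draw i.i.d. scenarios $x_1,\dots,x_n$, with $n$ even. At each $x_i$ we draw conditionally i.i.d. samples $y_{i1},\dots,y_{im}$ of $Y$, with average $\bar y_i$. The budget is $\Gamma=nm$.

We also draw $\Gamma$ auxiliary scenarios $x_1',\dots,x_\Gamma'$, at which no inner simulation is run. Evaluating a fit on fresh scenarios is customary [3]. It is done in the experiments of [1], though not in the estimator analyzed there. It changes the total number of draws by at most a constant factor. Our lower bounds hold even if the law of $X$ is known exactly.

The problem is to choose $(n,m)$ and the estimator so as to minimize the error.

## 3 Corrected LSE on Sieve

**Assumption 1.** We have $|f|\le L$, and $E[e^{t(Y-f(x))}\mid X=x]\le e^{\sigma^2t^2/2}$ for all $t$ and $x$.

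**Assumption 2.** There are $\beta>0$, $\gamma\ge1$ and $t_0>0$ such that, on $[\theta-t_0,\theta+t_0]$,

$$\|F\|_{C^\beta}\le L,\qquad |F(z)-\tau|\ge |z-\theta|^\gamma/L .$$

The noise law is unknown and may depend on $x$. For $\beta\le1$, Assumption 2 is a local form of Assumption 5 in [1]. Put $b=\min(\beta,1)$ and $I=[\theta-t_0/2,\theta+t_0/2]$.

Let $\hat f$ minimize $\sum_{i\le n/2}(g(x_i)-\bar y_i)^2$ over $g$ in a sieve, and truncate it to $[-L,L]$. Any other $[-L,L]$-valued fit computed from the first $n/2$ scenarios is also allowed. We measure its quality by

$$D(z)=P_X\big\{x:\mathbb 1\{\hat f(x)\le z\}\ne\mathbb 1\{f(x)\le z\}\big\},\qquad D_q=\sup_{z\in I}\|D(z)\|_q .$$

**Proposition 1.** *Under Assumption 2, for $z\in I$ and $q\ge1$,*

$$D(z)\le C\min\Big\{\|\hat f-f\|_{L_\infty}^{b},\ \|\hat f-f\|_{L_2(P_X)}^{2b/(2+b)}\Big\},\qquad D_q\le C\sup_x\|\hat f(x)-f(x)\|_{2q}^{b}.$$

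The *plug-in estimator* $\hat\theta^{\rm PI}$ is the $\tau$-quantile of $\hat F_0(z)=\Gamma^{-1}\sum_{i\le\Gamma}\mathbb 1\{\hat f(x_i')\le z\}$. We correct it in two steps.

**Step 1: one scenario.** Define $\eta$ by $\eta(-\infty)=0$ and $\eta'(u)=\frac1{2\pi}\int\omega(t)e^{itu}dt$. Choose $\Lambda\in[1,\sqrt m]$ and put

$$h=(m\Lambda)^{-1/2},\qquad m'=\lfloor m/2\rfloor .$$

At a given scenario, let $\tilde y$ be the mean of the first $m'$ inner samples. For each $k\le m'$, take $k$ disjoint blocks of size $\lfloor m'/k\rfloor$ from the remaining samples, with means $\tilde y_{k1},\dots,\tilde y_{kk}$. Set

$$W(z)=\sum_{k=0}^{m'}\frac1{k!}\,\eta^{(k)}\!\Big(\frac{z-\tilde y}{h}\Big)\prod_{l=1}^k\frac{\tilde y-\tilde y_{kl}}{h}.\tag{2}$$

This is a nearly unbiased estimator of the smoothed indicator $\eta((z-f(X))/h)$. Write $W_i$ for its value at $x_i$.

**Step 2: averaging and inversion.** Put

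$$\hat F(z)=\hat F_0(z)+\frac2n\sum_{i>n/2}\Big[W_i(z)-\mathbb 1\{\hat f(x_i)\le z\}\Big].\tag{3}$$

Let $\tilde\theta$ be the sample $\tau$-quantile of $\bar y_1,\dots,\bar y_n$, truncated to $[-L,L]$. The *corrected estimator* is

$$\hat\theta=\tilde\theta-\frac{t_0}4+\int_{\tilde\theta-t_0/4}^{\tilde\theta+t_0/4}\mathbb 1\{\hat F(z)<\tau\}\,dz.\tag{4}$$

## 4 Asymptotic Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $1\le p<\infty$.*

*(i) The plug-in estimator satisfies $\|\hat\theta^{\rm PI}-\theta\|_p\le C(D_{2p}+\Gamma^{-1/2})^{1/\gamma}$.*

*(ii) There is a constant $m_0$ such that, for $m\ge m_0$,*

$$\|\hat\theta-\theta\|_p\le C\left(h^\beta+\sqrt{\frac{D_p+e^{C\Lambda}h^b}{n}}+\frac1n+\frac1{\sqrt\Gamma}\right)^{1/\gamma}.$$

The embedding assumption of [1] serves to make $\|\hat f-f\|_{L_\infty}$ of order $\delta_{n,m}^\alpha$. Given that bound, part (i) and Proposition 1 recover (1). Part (ii) leads to new allocations.

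**Corollary 1.** *Let Assumptions 1 and 2 hold with $\beta\ge1$ and $\gamma=1$. Suppose $D_p=O(n^{-\rho})$ along the allocation stated in each case.*

*(a) If $\rho=1/(2\beta-1)$, take $m\asymp\Gamma^{2/(2\beta+1)}$ and $\Lambda=1$. Then $\|\hat\theta-\theta\|_p=O(\Gamma^{-\beta/(2\beta+1)})$.*

*(b) If $0\le\rho<1/(2\beta-1)$, put*

$$\varepsilon=(\Gamma\log\Gamma)^{-\frac{\beta(1+\rho)}{2(1+\rho+\beta)}}.$$

*Take $n\asymp\varepsilon^{-2/(1+\rho)}$ and $\Lambda=c\log\Gamma$ with $c$ small. Then $\|\hat\theta-\theta\|_p=O(\varepsilon)$.*

To discuss optimality we fix a function class.

**Assumption 3.** The vector $X$ has a density on $[0,1]^d$ with values in $[1/L,L]$, and $\|f\|_{C^s}\le L$.

Let $\mathcal P$ be the set of laws of $(X,Y)$ that satisfy Assumptions 1–3 with $\gamma=1$. Define

$$\mathcal R(n,m)=\inf_{\check\theta}\sup_{\mathcal P}E|\check\theta-\theta|,\qquad\mathcal R(\Gamma)=\min_{nm\le\Gamma}\mathcal R(n,m).$$

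The infimum runs over all randomized estimators that use the data and the exact law of $X$.

**Theorem 2.** *Let $d\ge1$, $s>0$, $\beta\ge1$ and $\sigma>0$. Let $L$ be large enough and $t_0$ small enough, in terms of $d,s,\beta,\tau$. As $\Gamma\to\infty$,*

$$\mathcal R(\Gamma)\asymp\begin{cases}\Gamma^{-\frac{s}{2s+d}},&\dfrac sd\ge\beta,\\[2mm]\Gamma^{-\frac{\beta}{2\beta+1}},&\dfrac1{2\beta-1}\le\dfrac sd\le\beta,\\[2mm](\Gamma\log\Gamma)^{-\frac{\beta(s+d)}{2(s+d+\beta d)}},&\dfrac sd<\dfrac1{2\beta-1}.\end{cases}$$

*With the sieve of Section 5.1, these rates are attained in every $L^p$, for all $L$ and $t_0$, and without knowledge of the law of $X$. The first is attained by $\hat\theta^{\rm PI}$ with $m=1$, the second by $\hat\theta$ with $m\asymp\Gamma^{2/(2\beta+1)}$, and the third by $\hat\theta$ with*

$$n\asymp n_*=(\Gamma\log\Gamma)^{\frac{\beta d}{s+d+\beta d}},\qquad m\asymp\Gamma/n_* .\tag{5}$$

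*In the third case, every sequence of allocations with $nm\le\Gamma$ and $\mathcal R(n,m)=O(\mathcal R(\Gamma))$ satisfies (5).*

In particular, when $d>s(2\beta-1)$, no estimator with $m=O(1)$ is rate optimal.

Now let $\mathcal R^{\rm u}(\Gamma)$ be the minimax risk when the inner sample sizes $m_1,\dots,m_n$ may differ, but are fixed before sampling and have sum at most $\Gamma$.

**Theorem 3.** *Under the conditions of Theorem 2, $\mathcal R^{\rm u}(\Gamma)\asymp\Gamma^{-\nu/(2\nu+1)}$, where $\nu=\max(\beta,s/d)$. Hence equal inner sample sizes are rate optimal among such designs if and only if $d\le s(2\beta-1)$.*

The upper bound in Theorem 3 applies the usual multilevel construction [9, 10] to the statistic (2).

## 5 Examples

### 5.1 Piecewise Polynomials

Put $\ell=\max(n^{-1/d},\Gamma^{-1/(2s+d)})$. For a dyadic cube $Q$, let $\phi_Q$ be a basis of the polynomials of degree less than $s$ that is orthonormal for the uniform law on $Q$. Set

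$$G_Q=\frac{2}{n|Q|}\sum_{i\le n/2,\ x_i\in Q}\phi_Q(x_i)\phi_Q(x_i)^\top .$$

Call $Q$ *good* if its side is at least $\ell$ and the eigenvalues of $G_Q$ lie in $[1/(2L),2L]$. Starting from $[0,1]^d$, split a cube whenever all its $2^d$ children are good. The sieve consists of the piecewise polynomials of degree less than $s$ on the resulting partition. If $[0,1]^d$ is not good, the sieve is $\{0\}$.

**Proposition 2.** *Under Assumptions 1 and 3, the LSE on this sieve satisfies, for each $q<\infty$,*

$$\sup_x\|\hat f(x)-f(x)\|_q\le C\big(n^{-s/d}+\Gamma^{-s/(2s+d)}\big).$$

For $s=6$ and $d=10$, the exponent of $\Gamma^{-1}$ in (1) is below $3/11\approx0.273$. Theorem 2 gives $4/13\approx0.308$ for $\beta=1$, and $2/5$ for $\beta=2$.

### 5.2 Sieves with a Mean-Square Guarantee

Let $\beta\ge1$ and $\gamma=1$. Suppose the $L_2(P_X)$ error of a fit, for instance a kernel method or a neural network, has $L^p$ norm $O(n^{-t})$. By Proposition 1, Corollary 1 applies with $\rho=\min\{2t/3,1/(2\beta-1)\}$. No sup-norm bound is needed. Even $\hat f=0$, which needs no auxiliary scenarios, gives the rate $(\Gamma\log\Gamma)^{-\beta/(2\beta+2)}$.

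### 5.3 Regular Levels

Suppose Assumption 3 holds with $s>1$ and the density of $X$ is in $C^{s-1}$. Suppose also that $\{f=\theta\}$ lies in the interior of the cube and that $\nabla f\neq0$ on it. Using $f$ as a local coordinate, together with a partition of unity, shows that $f(X)$ has a positive $C^{s-1}$ density near $\theta$. Assumption 2 then holds with $\beta=s$ and $\gamma=1$. The corrected estimator therefore attains the one-dimensional rate $\Gamma^{-s/(2s+1)}$ in every dimension $d\le s(2s-1)$.

## 6 Conclusion

Correcting the LSE on a sieve and letting $m$ grow improves the VaR rate of [1] polynomially. For $\beta\ge1$ and $\gamma=1$, the rates of Theorem 2 are optimal up to constants. For $\beta<1$ or $\gamma>1$ we have proved only the upper bounds of Theorem 1. The allocations use $s$ and $\beta$, and adaptation to these parameters is not addressed here.

## Appendix A: Proofs of the Main Results

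### A.1 Proof of Proposition 1

For $z\in I$ and all $t>0$, Assumption 2 gives $P(|f(X)-z|\le t)\le Ct^b$. Since $b<2$, summing over dyadic shells yields

$$E\min\{1,\ t^2/|f(X)-z|^2\}\le Ct^b.\tag{6}$$

If the two indicators differ at $x$, then $|\hat f(x)-f(x)|\ge|f(x)-z|$. This gives the sup-norm bound. It also gives $D(z)\le Ct^b+t^{-2}\|\hat f-f\|^2_{L_2(P_X)}$, which we minimize over $t$.

Finally, let $\delta=\sup_x\|\hat f(x)-f(x)\|_{2q}$. By Minkowski's and Markov's inequalities and (6),

$$\|D(z)\|_q\le\int P\big(|\hat f(x)-f(x)|\ge|f(x)-z|\big)^{1/q}dP_X(x)\le E\min\Big\{1,\frac{\delta^2}{|f(X)-z|^2}\Big\}\le C\delta^b.\qquad\square$$

### A.2 Proof of Theorem 1 and Corollary 1

**Lemma 1.** *For $q\ge2$, $m\ge m_0$ and $z\in I$,*

$$|EW(z)-F(z)|\le Ch^\beta,\qquad E\big|W(z)-\mathbb 1\{f(X)\le z\}\big|^q\le e^{C\Lambda}h^b .$$

*Proof.* The function $\eta'$ is a Schwartz function with integral one, and all its moments of positive order vanish. Two integrations by parts in its Fourier representation give, for $k\ge1$,

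$$|\eta^{(k)}(u)|\le Ck^2(1+|u|)^{-2}.\tag{7}$$

Also $|\eta(u)-\mathbb 1\{u\ge0\}|\le C(1+|u|)^{-2}$.

Condition on $X=x$, and put

$$u=\frac{z-f(x)}h,\qquad U=\frac{\tilde y-f(x)}h,\qquad U_{kl}=\frac{\tilde y_{kl}-f(x)}h.$$

For each $k$, the variables $U,U_{k1},\dots,U_{kk}$ are independent and centered. Sub-Gaussianity gives $\|U\|_j\le C\sqrt{j\Lambda}$ for all $j\ge1$, and $\|U_{kl}\|_q\le C\sqrt{k\Lambda}$. The $k$th term of (2) is $\eta^{(k)}(u-U)\prod_l(U-U_{kl})/k!$.

*Bias.* We have $E[W\mid U]=\sum_{k\le m'}\eta^{(k)}(u-U)U^k/k!$, which is a Taylor polynomial for $\eta(u)$. Using (7) and $\Lambda\le\sqrt m$, for $m\ge m_0$,

$$|E[W\mid X=x]-\eta(u)|\le\frac{C(m'+1)^2E|U|^{m'+1}}{(m'+1)!}\le\Big(\frac{C\Lambda}{m}\Big)^{(m'+1)/2}\le e^{-m}\le Ch^\beta .$$

Moreover, $E\eta((z-f(X))/h)=\int F(z-hv)\eta'(v)\,dv$. The difference between $F(z+t)$ and its Taylor polynomial of degree $\lceil\beta\rceil-1$ at $z$ is at most $C|t|^\beta$. This follows from Assumption 2 for $|t|\le t_0/2$, and from boundedness of $F$ otherwise. The moment properties of $\eta'$ now give the first claim.

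*Moments.* Given $U$, independence bounds the $L^q$ norm of $\prod_l(U-U_{kl})$ by $(|U|+C\sqrt{k\Lambda})^k$. Also $(1+|u-U|)^{-1}\le(1+|U|)/(1+|u|)$. Hence, for $k\ge1$, the $k$th term has conditional $L^q$ norm at most

$$\frac{Ck^2}{k!\,(1+|u|)^2}\big\||U|+C\sqrt{k\Lambda}\big\|_{q(k+2)}^{k+2}\le\frac{k^2(Ck\Lambda)^{k/2+1}}{k!\,(1+|u|)^2}\le\frac{\Lambda\,(C\Lambda)^{k/2}}{\sqrt{k!}\,(1+|u|)^2}.$$

The last step uses $k^k\le e^kk!$. By Cauchy–Schwarz with weights $2^{-k}$, we have $\sum_{k\ge1}(C\Lambda)^{k/2}/\sqrt{k!}\le e^{C\Lambda}$.

For $k=0$, (7) gives $|\eta(u-U)-\eta(u)|\le C(1+|U|)^3(1+|u|)^{-2}$. So the conditional $L^q$ norm of $W-\mathbb 1\{u\ge0\}$ is at most $e^{C\Lambda}(1+|u|)^{-2}$. Take the $q$th power and apply (6). $\square$

**Lemma 2.** *Let $\hat F$ be any random function with $\sup_{z\in I}\|\hat F(z)-F(z)\|_{2p}\le\varepsilon$. Let $\tilde\theta$ be any random variable in $[-L,L]$. Then (4) satisfies*

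$$\|\hat\theta-\theta\|_p\le C\varepsilon^{1/\gamma}+C\,P(|\tilde\theta-\theta|>t_0/4)^{1/p}.$$

*Proof.* The error is always bounded by a constant. If $|\tilde\theta-\theta|\le t_0/4$, then (4) with $F$ in place of $\hat F$ returns $\theta$. On this event,

$$|\hat\theta-\theta|\le\int_I\mathbb 1\{|\hat F(z)-F(z)|\ge|F(z)-\tau|\}\,dz .$$

By Minkowski's and Markov's inequalities, the $L^p$ norm of the right side is at most $\int\min\{1,L^2\varepsilon^2|t|^{-2\gamma}\}\,dt\le C\varepsilon^{1/\gamma}$. $\square$

*Proof of Theorem 1.* Given $\hat f$, the variable $\hat F_0(z)$ is an average of $\Gamma$ i.i.d. indicators. Its centered $L^{2p}$ norm is at most $C\Gamma^{-1/2}$, and its mean is within $D(z)$ of $F(z)$.

For (i), apply Lemma 2 to $\hat F_0$, with $\tilde\theta=\hat\theta^{\rm PI}$ and $\varepsilon=D_{2p}+C\Gamma^{-1/2}$. Since $\hat F_0$ is monotone, (4) returns $\hat\theta^{\rm PI}$. Markov's inequality at $z=\theta\pm t_0/4$ bounds the last term of the lemma by $C\min(1,\varepsilon^2)\le C\varepsilon^{1/\gamma}$.

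For (ii), note that $E[\hat F(z)\mid\hat f]=EW(z)$. Put $V=D(z)+e^{C\Lambda}h^b+1/n$. Given $\hat f$, the summands in (3) are i.i.d. By Lemma 1, their absolute moments of orders $2$ and $2p$ are at most $CV$. Rosenthal's inequality bounds the conditional centered moment of order $2p$ of their average by

$$C\{(V/n)^p+n^{1-2p}V\}\le C(V/n)^p,$$

because $nV\ge1$. Therefore

$$\|\hat F(z)-F(z)\|_{2p}\le C\big(h^\beta+\Gamma^{-1/2}+\sqrt{\|V\|_p/n}\big).$$

For $m\ge m_0$,

$$P(\bar y_1\le\theta-t_0/4)\le F(\theta-t_0/8)+2e^{-cm}\le\tau-c,$$

and likewise $P(\bar y_1\le\theta+t_0/4)\ge\tau+c$. Hoeffding's inequality gives $P(|\tilde\theta-\theta|>t_0/4)\le2e^{-cn}$. Lemma 2 completes the proof. $\square$

*Proof of Corollary 1.* In (a) we have $h\asymp\Gamma^{-1/(2\beta+1)}$, $n\asymp h^{1-2\beta}$ and $D_p=O(h)$. Every term in Theorem 1(ii) is then $O(h^\beta)$.

In (b) we have $m\asymp\varepsilon^{-2/\beta}/\log\Gamma$, so $h\asymp\varepsilon^{1/\beta}$. Since $2\rho/(1+\rho)<1/\beta$, the ratio $h/n^{-\rho}$ is polynomially small in $\Gamma$. Thus $e^{C\Lambda}h=O(n^{-\rho})$ for small $c$, and the square-root term is $O(n^{-(1+\rho)/2})=O(\varepsilon)$. The remaining terms are also $O(\varepsilon)$. $\square$

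### A.3 Proof of Proposition 2

The eigenvalues of $EG_Q$ lie in $[1/L,L]$. Each entry of $G_Q$ is an average of terms whose size and variance are at most $C/|Q|$. By Bernstein's inequality, a cube of side at least $\ell$ fails to be good with probability at most $Ce^{-cn|Q|}$. In particular, failure of $[0,1]^d$ contributes at most $Ce^{-cn/q}\le C\ell^s$.

Otherwise let $Q$ be the cell that contains $x$, and let $\lambda$ be its side. If $\lambda=2^{-j}\ge2\ell$, then one of $2^d$ specified cubes of side $2^{-j-1}$ is not good. As $n\ell^d\ge1$, this has probability at most $C\exp\{-c(2^{-j}/\ell)^d\}$. Hence $\|\lambda^s\|_q\le C\ell^s$.

Before truncation, $\hat f(x)=\sum_{i\le n/2,\,x_i\in Q}w_i\bar y_i$, with

$$w_i=\frac{2}{n|Q|}\phi_Q(x)^\top G_Q^{-1}\phi_Q(x_i).$$

Since $Q$ is good, it contains at most $Ln|Q|$ of these points, and $\sum w_i^2\le C/(n|Q|)$. Thus $\sum|w_i|\le C$. The weights reproduce polynomials of degree less than $s$, so the conditional bias is at most $C\lambda^s$. The noise term is conditionally sub-Gaussian with variance proxy at most $C/(\Gamma\ell^d)\le C\ell^{2s}$. Truncation does not increase the error. $\square$

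### A.4 Proof of Theorem 2

All lower bounds use $N(0,\sigma^2)$ noise. Within each construction the law of $X$ is fixed, so knowing it does not help.

We use two elementary facts. The first is Le Cam's bound. Suppose two priors on $\mathcal P$ put $\theta$ in half-lines at distance $\Delta$ from each other. Then the minimax risk is at least $\Delta(1-\mathrm{TV})/4$, where TV is the total variation distance between the two laws of the data. The second concerns a smooth function $g$ on a cube or interval. For $\lambda\le1$,

$$\|\partial^kg\|_{L_\infty}\le B\lambda^{-k}\ \ (0\le k\le\lceil s\rceil)\quad\Longrightarrow\quad\|g\|_{C^s}\le CB\lambda^{-s}.\tag{8}$$

Here $\partial^k$ stands for any derivative of order $k$.

**Lemma 3.** *We have $\mathcal R(\Gamma)\ge\mathcal R^{\rm u}(\Gamma)\ge c\,\Gamma^{-\nu/(2\nu+1)}$.*

*Proof.* Let $X$ be uniform. In this proof and the next, $x_l$ denotes the $l$th coordinate of $x$. Put

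$$r_0=\tfrac12\min(\tau,1-\tau),\qquad u_-=\sum_lx_l,\qquad u_+=\sum_l(1-x_l),\qquad\chi_\pm=\omega(u_\pm/r_0).$$

Define the smooth function

$$f_0=(1-\chi_--\chi_+)(x_d-\tau)-\chi_-u_-^d+\chi_+u_+^d .$$

It has the sign of $x_d-\tau$ almost everywhere. It is near zero only close to the hyperplane $x_d=\tau$ and close to the two corners $u_\pm=0$. The set $\{u_\pm^d\le t\}$ has volume $t/d!$ for small $t$. Hence $F_0(z)=\tau+z+z/d!$ on a fixed neighborhood of $0$, and $\theta_0=0$.

Put $h=\Gamma^{-1/(2\nu+1)}$, $a=ch^\nu$ with $c$ small, and $\Phi(y)=y+a\omega(y/h)$. Let $f_1=\Phi(f_0)$ on the two corner sets $\{u_\pm\le r_0/2\}$, and let $f_1=f_0$ elsewhere. On those sets $f_1-f_0=a\omega(u_\pm^d/h)$, so (8) gives $\|f_1-f_0\|_{C^s}\le Cah^{-s/d}\le C$.

Near zero, $F_1(z)=\tau+z+\Phi^{-1}(z)/d!$. The $k$th derivative of $\Phi^{-1}(z)-z$ is $O(ah^{-k})$. So $F_1$ has bounded $C^\beta$ norm, and $F_1'\ge1$. Both laws therefore lie in $\mathcal P$.

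Since $\Phi^{-1}(z)=z-a$ for $|z|\le a$, we have $\theta_1=a/(d!+1)$. The Kullback–Leibler divergence between the data laws is at most

$$\frac{\Gamma}{2\sigma^2}\int(f_1-f_0)^2\le\frac{\Gamma a^2h}{\sigma^2}=\frac{c^2}{\sigma^2}.$$

Pinsker's inequality and Le Cam's bound finish the proof. $\square$

The third regime needs many independent perturbations of $f$ that leave $F$ smooth. The next lemma provides the cells in which they are placed.

**Lemma 4.** *Let $s<d$. There is $t_*>0$ such that the following holds for all small $A,H>0$ with $H^d\le A\le H^s$. There are a function $f_0$ with $\|f_0\|_{C^s}\le C$ and a density of $X$ with values in $[c,C]$ such that:*

*(a) $P(f_0(X)\le z)=\tau+z$ for $|z|\le t_*$.*

*(b) There are disjoint cells $Q_1,\dots,Q_K$, with $K$ even. Each has affine coordinates $(v,u)\in[-A,A]\times[-1,1]^{d-1}$, where $v=f_0$, and the gradients of $v/A$ and $u$ are $O(1/H)$.*

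*(c) The law of $X$ is uniform on each cell, with common mass $\mu\asymp H^d$. Moreover $\kappa:=K\mu/(2A)\in[c,1]$.*

*Proof.* Put $r=\max(s,1)$, so that $r<d$ or $r=d=1$. Choose a continuous, even, $1$-periodic function $w$ with the following properties:

- it is smooth with $w'>0$ on $(0,\frac12)$, and $w'=1$ on $[\frac18,\frac38]$;
- $w(t)=|t|^r$ near $0$, and $w(t)=w(\frac12)-|t-\frac12|^r$ near $\frac12$.

Then $w\in C^s$. The image of Lebesgue measure on $[0,1]$ under $w$ has a density whose only singularities are of order $|y|^{1/r-1}$. This density lies in $L^{d'}$, where $d'=d/(d-1)$, with $d'=\infty$ if $d=1$.

Take an even integer $J$ with $A^{1/d}\le JH\le3A^{1/d}$, and set

$$\psi(t)=\begin{cases}16A\,w(t/H),&0\le t\le JH,\\(t-JH)^r,&JH<t\le1,\end{cases}\qquad\Psi(x)=\sum_{l=1}^d\psi(x_l)-16dA\,w(\tfrac14).$$

All derivatives of $\psi$ of order less than $s$ vanish at $JH$, and $A\le H^s$. Hence $\|\Psi\|_{C^s}\le C$.

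The image density of $\psi$ has $L^{d'}$ norm at most $CJHA^{-1/d}+C\le C$. Up to a shift, the image density of $\Psi$ is its $d$-fold convolution. By Young's inequality, it is bounded by a constant $C_*$.

Put $\chi(x)=\prod_l\omega(2x_l)$ and $t_*=\frac14\min(8^{-r},\tau,1-\tau)$, and define

$$f_0=\chi\Psi+(1-\chi)(\tfrac34-x_d).$$

For small $A$, we have $\Psi>t_*$ outside $[0,\frac14]^d$. Thus $\{|f_0|\le t_*\}$ consists of a corner part, on which $f_0=\Psi$, and the slab $\{|x_d-\frac34|\le t_*\}$.

Let $g\le C_*$ be the image density under $f_0$ of Lebesgue measure on the corner part. Give $X$ the density $1/(2C_*)$ on the corner part and $1-g(f_0)/(2C_*)$ on the slab. Spread the masses $\tau-t_*$ and $1-\tau-t_*$ uniformly over $\{f_0<-t_*\}$ and $\{f_0>t_*\}$. Both sets have volume at least $1/8$. This proves (a).

There are $K=J^d$ points $o\in H(\{0,\dots,J-1\}+\frac14)^d$. Within sup-distance $H/8$ of such a point, $f_0=16(A/H)\sum_l(x_l-o_l)$. Take this affine function as $v$, and put $u_l=16d(x_l-o_l)/H$ for $2\le l\le d$. The cell $\{|v|\le A,\ |u|_\infty\le1\}$ lies within that neighborhood. This gives (b), and $K\mu\asymp(JH)^d\asymp A$. Finally, (a) gives $K\mu\le2A$. $\square$

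We perturb $f_0$ as follows. Let $\Xi_j(y,u)$ be smooth and compactly supported in $(-A,A)\times(-1,1)^{d-1}$, with $|\partial_y\Xi_j|\le\frac12$. On $Q_j$ define $f$ by the equation $f+\Xi_j(f,u)=v$, and put $f=f_0$ elsewhere. On $Q_j$, we have $f\le z$ exactly when $v\le z+\Xi_j(z,u)$. Writing $\langle\cdot\rangle$ for the average over $u$, we obtain

$$F(z)=\tau+z+\frac\kappa K\sum_{j=1}^K\langle\Xi_j(z,\cdot)\rangle,\qquad|z|\le t_*.\tag{9}$$

In particular, $\frac12\le F'\le\frac32$ on this interval and $|\theta|\le A$. Membership in $\mathcal P$ thus reduces to bounding $\|f\|_{C^s}$ and $\|F\|_{C^\beta}$. Put $\varphi(u)=\prod_l\omega(u_l)$, with $\varphi=1$ if $d=1$.

**Lemma 5 (too few scenarios).** *If $d>s(2\beta-1)$, then $\mathcal R(n,m)\ge c\,n^{-(s+d)/(2d)}$ for all $n$ and $m$.*

*Proof.* The risk is nonincreasing in $n$, so we may assume that $n$ is large. Apply Lemma 4 with $A=H^s$ and $H=cn^{-1/d}$, where $c$ is so small that $n\mu\le1/10$. Let $\xi_j$ be independent uniform signs with average $\bar\xi$. For a small constant $c_0$, take

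$$\Xi_j(y,u)=c_0A\,\xi_j\,\varphi(u)\,\omega(y/A).$$

Implicit differentiation gives $\partial^k(f-f_0)=O(AH^{-k})$, so $\|f\|_{C^s}\le C$. By (9),

$$F(z)=\tau+z+c_0\kappa\langle\varphi\rangle A\bar\xi\,\omega(z/A),\qquad\theta=-c_0\kappa\langle\varphi\rangle A\bar\xi .$$

The law therefore lies in $\mathcal P$ whenever $|\bar\xi|\le A^{\beta-1}$. By Chebyshev's inequality, this fails with probability at most $K^{-1}A^{2-2\beta}\asymp H^{d-s(2\beta-1)}$, which tends to zero.

With probability at least $4/5$, at least $K/2$ cells contain no scenario. Given the data and the other signs, the signs of those cells are still independent and uniform. Their sum has atoms of mass at most $C/\sqrt K$, and $K\to\infty$. So any estimator errs by at least $cA/\sqrt K$ with conditional probability at least $1/2$.

Hence, with probability at least $1/3$, the law lies in $\mathcal P$ and the error is at least $cA/\sqrt K$. Finally, $A/\sqrt K\asymp\sqrt{AH^d}\asymp n^{-(s+d)/(2d)}$. $\square$

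**Lemma 6 (too few inner samples).** *Let $d>s(2\beta-1)$, and let $\varepsilon$ be the third rate in Theorem 2. There is $c>0$ with the following property. For each fixed $T\ge1$ and all large $\Gamma$, every allocation with $nm\le\Gamma$ and $n\ge Tn_*$ satisfies*

$$\mathcal R(n,m)\ge c\,T^{\beta/2}\varepsilon .$$

*Proof.* **Scales.** We have $n_*=\varepsilon^{-2d/(s+d)}$ and $\varepsilon^{2/\beta}=n_*/(\Gamma\log\Gamma)$. For small constants $c_1,\zeta>0$, put

$$h=c_1\sqrt T\,\varepsilon^{1/\beta},\qquad A=h^{1-\zeta},\qquad H=A^{1/s}h^{-\zeta}.$$

The hypothesis gives $d/s>1$ and $d/s>2\beta d/(s+d)$. We can therefore fix $\zeta,\zeta',C_0>0$, depending only on $s,d,\beta$, such that for large $\Gamma$ Lemma 4 applies and

$$2eTn_*\mu\le\Gamma^{-\zeta'},\qquad K\le\Gamma^{C_0}.$$

Group the cells into $K/2$ pairs. Put $C_1=1+(C_0+1)/\zeta'$ and $N=\lceil C_1n/(Tn_*)\rceil$. A given pair contains at least $N$ scenarios with probability at most $(2en\mu/N)^N\le\Gamma^{-C_0-1}$. So, with probability at least $1-1/\Gamma$, every pair contains at most $N$ scenarios.

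Let $M$ be the least multiple of $4$ above $2\log_2\Gamma$. Since $mN\le2C_1\Gamma/(Tn_*)$,

$$mNh^2M\le Cc_1^2,\tag{10}$$

with $C$ independent of $T$ and $c_1$.

**Priors.** Let $B$ be Binomial$(M,\frac12)$. Let $\pi_+$ and $\pi_-$ be the laws of $h(B-M/2)$ given that $B$ is even and odd, respectively. Their moments of orders below $M$ agree, because $\sum_i(-1)^i\binom Mi i^k=0$ for $k<M$.

Independently for each pair, draw $\xi$ from $\pi_\pm$, and give the two cells the labels $\xi$ and $-\xi$. Write $\xi_j$ for the label of $Q_j$. With $a=c_0h^\beta$ and $c_0$ small, put

$$S_j(y,u)=y+\xi_j\varphi(u)\omega(y/A),\qquad G(y,u)=y+a\,\varphi(2u)\,\omega(y/A)\cos(\pi y/h).$$

Define $\Xi_j$ by $y+\Xi_j(y,u)=G(S_j(y,u),u)$. Since $|\xi_j|\le hM/2=o(A)$ and $a\le c_0h$, this perturbation is admissible in (9). On $Q_j$ we have $f=S_j^{-1}(G^{-1}(v))$, with inverses taken in the first variable.

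**Membership and separation.** Measure values in units of $h$ and lengths in units of $hH/A=A^{1/s}$. In these units $v$, $S_j$ and $G$ have bounded derivatives of every fixed positive order. Also $\partial_yS_j$ and $\partial_yG$ are bounded below. Implicit differentiation, together with $|f-f_0|\le2A$, gives $\partial^k(f-f_0)=O(A\cdot A^{-k/s})$ in the original units. By (8), $\|f\|_{C^s}\le C$.

The labels sum to zero, and $\varphi(u)=1$ wherever $\varphi(2u)\ne0$. Put $\kappa'=\kappa\langle\varphi(2\,\cdot)\rangle$ and $z_j=z+\xi_j\omega(z/A)$. Then (9) becomes

$$F(z)=\tau+z+\frac{\kappa'a}{K}\sum_j\omega(z_j/A)\cos(\pi z_j/h).$$

The last term has $k$th derivative $O(ah^{-k})$, so $\|F\|_{C^\beta}\le C$. Every law in the support of either prior thus lies in $\mathcal P$.

Under $\pi_\pm$ we have $\cos(\pi\xi_j/h)=\pm1$ for every $j$, so $F(0)=\tau\pm\kappa'a$. Therefore $\theta\le-\frac23\kappa'a$ under $\pi_+$, and $\theta\ge\frac23\kappa'a$ under $\pi_-$.

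**Indistinguishability.** Condition on a design with at most $N$ scenarios in each pair. For a scenario $x_i$ in a pair, write $f(x_i)=g_i(\xi)$, where $\xi$ is the parameter of that pair. The value $G^{-1}(v)$ does not depend on $\xi$. Implicit differentiation of $S_j^{-1}$ therefore gives $|g_i'(0)|\le1$ and $|g_i^{(k)}(\xi)|\le C_kA^{1-k}$ for $|\xi|\le hM$.

The ratio $hM/A$ is polynomially small in $\Gamma$. So the Taylor polynomial $P_i$ of $g_i$ at zero, of a large fixed degree, is within $1/\Gamma$ of $g_i$ on $|\xi|\le hM$. By Pinsker's inequality, replacing every $g_i$ by $P_i$ changes each data law by $O(\Gamma^{-1/2})$ in total variation.

Put $R=2hM$. For large $\Gamma$ and all complex $\xi$ with $|\xi|\le R$, we have $|P_i(\xi)-P_i(0)|\le2R$. After the replacement, the likelihood ratio of one pair with respect to $\xi=0$ is

$$\mathcal L(\xi)=\exp\sum_i\Big(\alpha_i(\xi)Z_i-\tfrac12\alpha_i(\xi)^2\Big),\qquad\alpha_i(\xi)=\frac{\sqrt m}{\sigma}\big(P_i(\xi)-P_i(0)\big).$$

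Here the $Z_i$ are independent standard normal variables under $\xi=0$. The function $\mathcal L$ is entire in $\xi$. For complex $|\xi|\le R$,

$$E_0|\mathcal L(\xi)|=\exp\Big(\tfrac12\sum_i(\operatorname{Im}\alpha_i(\xi))^2\Big)\le\exp(8mNh^2M^2/\sigma^2)\le2^M.$$

The last step holds by (10) once $c_1$ is small, independently of $T$.

Write $\mathcal L(\xi)=\sum_k\mathcal L_k\xi^k$. Cauchy's formula gives $E_0|\mathcal L_k|\le2^MR^{-k}$. Both priors are supported in $|\xi|\le R/4$ and share their moments of orders below $M$. Hence

$$E_0\Big|\int\mathcal L\,d\pi_+-\int\mathcal L\,d\pi_-\Big|\le2\cdot2^M\sum_{k\ge M}4^{-k}\le3\Gamma^{-2}.$$

The pairs are conditionally independent, and at most $\Gamma$ of them contain a scenario. Observations outside the cells have the same law under both priors. The total variation distance between the two data laws therefore tends to zero, uniformly over the allocations considered. Le Cam's bound gives $\mathcal R(n,m)\ge ca\ge cT^{\beta/2}\varepsilon$. $\square$

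*Proof of Theorem 2.* Propositions 1 and 2 give $D_q\le C(n^{-s/d}+\Gamma^{-s/(2s+d)})$ uniformly over $\mathcal P$. With $m=1$, Theorem 1(i) yields the first rate.

In the second case, the stated allocation has $n\asymp\Gamma^{(2\beta-1)/(2\beta+1)}$. Since $s(2\beta-1)\ge d$, both terms in the bound on $D_p$ are $O(n^{-1/(2\beta-1)})$. Corollary 1(a) applies.

In the third case, (5) and $2s\beta<s+d$ give $m\ge n^{2s/d}$ for large $\Gamma$. Thus $D_p=O(n^{-s/d})$, and Corollary 1(b) applies with $\rho=s/d$.

Lemma 3 gives the first two lower bounds. For the third, use Lemma 5 when $n\le n_*$, and Lemma 6 with $T=1$ when $n\ge n_*$.

It remains to prove uniqueness. Suppose $\mathcal R(n,m)=O(\varepsilon)$ with $nm\le\Gamma$. Lemma 5 gives $n\ge cn_*$, and Lemma 6 with a large fixed $T$ gives $n<Tn_*$ eventually. The lower bound applied at budget $nm$ forces $nm\asymp\Gamma$. This is (5). $\square$

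### A.5 Proof of Theorem 3

The lower bound is Lemma 3. If $\nu=s/d$, the upper bound follows from Theorem 2. Suppose therefore that $\nu=\beta$.

Let $W^{(j)}$ be the statistic (2) with $\Lambda=1$ and $4^jm_0$ inner samples, so that its bandwidth is $h_j=2^{-j}m_0^{-1/2}$. Put $W^{(-1)}=0$, and choose $J$ with $h_J\asymp\Gamma^{-1/(2\beta+1)}$. When both statistics are computed at the same scenario, Lemma 1 gives $E(W^{(j)}-W^{(j-1)})^2\le Ch_j$.

For $0\le j\le J$, average this difference over $n_j=\lfloor c\,\Gamma h_J^{1/2}h_j^{3/2}\rfloor$ fresh scenarios, and let $\hat F$ be the sum of these averages. The cost is $\sum_jn_jh_j^{-2}\le\Gamma/2$ for small $c$. On $I$, the bias is $O(h_J^\beta)$ and the variance is at most

$$C\sum_jh_j/n_j\le C/(\Gamma h_J)\asymp h_J^{2\beta}.$$

Spend the other half of the budget on $\tilde\theta$, with $m=m_0$. Lemma 2 with $p=1$ gives the rate $\Gamma^{-\beta/(2\beta+1)}$.

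The last assertion follows by comparison with Theorem 2, since its third exponent is strictly smaller than $\beta/(2\beta+1)$ when $d>s(2\beta-1)$. $\square$
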